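# A Short Proof that $\rho$-POMDPs have Lipschitz-Continuous Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based solvers for Partially Observable Markov Decision Processes (POMDPs) need a regularity property to extend what they compute at one belief to its neighbors. For a non-convex belief-dependent reward $\rho$, Fehr, Buffet, Thomas and Dibangoye established such a property: if $\rho$ is Lipschitz-continuous, with a vector constant that may vary with the belief, then so is every finite-horizon optimal value function. This paper proves their theorem in a few lines, with no estimate on Bayes' rule. The cones that define Lipschitz continuity can be written as homogeneous functions, and Bayes' normalizing factor then cancels, as it does for $\alpha$-vectors. The same argument returns their explicit constants and their upper-bound update. For uniformly Lipschitz rewards, it also gives a constant that stays bounded as the horizon grows.

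## 1 Introduction

A POMDP is usually solved by dynamic programming over its belief simplex $\Delta$. With state-dependent rewards, finite-horizon value functions are piece-wise linear and convex (PWLC) [Smallwood and Sondik, 1973]. Convexity survives in $\rho$-POMDPs, where the reward depends on the belief, provided that $\rho$ is convex [Araya-López et al., 2010]. For other rewards, such as those expressing privacy, Fehr et al. [2018, Theorem 1] showed that Lipschitz continuity (LC) can take over.

The obstacle to their theorem is that Bayes' rule divides by the probability of an observation, which can be arbitrarily small. Their proof deals with this division directly. It bounds the difference between two normalized vectors, deduces that $w \mapsto \|w\|_1 V(w/\|w\|_1)$ is LC whenever $V$ is, and carries that estimate through Bellman's operator in two chains of inequalities.

This paper shows that none of these steps is needed. A function is LC at a belief when it lies between two cones that meet there. Making an arbitrary $V$ homogeneous requires a division, but making a *cone* homogeneous only requires replacing the constant $1$ by the total mass $\sum_s w(s)$. We therefore back up the cones instead of estimating $V$. The resulting proof compares no two posteriors, treats both sides of the Lipschitz inequality at once, and needs no separate case for observations of probability zero.

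Section 2 reviews earlier arguments and Sec. 3 fixes definitions. Sec. 4 contains the whole proof of the theorem, followed by its quantitative consequences. Sec. 5 applies the argument to cone-based approximators. The appendix proves these additional results, on which the theorem does not depend.

## 2 Related Work

The theorem, its local and vector notion of Lipschitz continuity, and the use of cones as approximators are due to Fehr et al. [2018]. Theirs is the only earlier proof we know of at this level of generality.

The cancellation of the normalizing factor is the mechanism behind the PWLC theorem of Smallwood and Sondik [1973]. For linear costs, it is stated in terms of homogeneity by Krishnamurthy [2017, Sec. IV] and Avrachenkov et al. [2026, Lemma 2.1]. Deducing the regularity of a value function from simpler functions that touch it is also an established device, used for differentiability by Benveniste and Scheinkman [1979] and Clausen and Strub [2020]. Our contribution is to join these two ideas through the homogeneous form of a cone.

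Two works come close in the *uniformly* Lipschitz case. For uncontrolled filters, Kaijser [2011, Corollary 3.6] shows that any number of steps multiplies a Lipschitz constant by at most 3, again through an inequality on normalized vectors. Renault and Venel [2012, Definition 2.1 and Proposition 2.21] use functions with a 1-Lipschitz homogeneous extension to build a metric for which Bayesian updating is non-expansive. The horizon-independent bound of Corollary 2 below is an instance of the phenomenon they identified, and a bound of that kind could also be derived by their methods. Their results do not cover the local hypothesis of Theorem 1.

## 3 Background

**Notations:** Beliefs are column vectors and vector Lipschitz constants are row vectors. $\mathbf{1}$ is the all-ones row vector, so that $\mathbf{1}x = 1$ on $\Delta$. The absolute value $|w|$ and the maximum $\vec{\max}$ act on each component separately.

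### 3.1 $\rho$-POMDPs

Let $\mathcal{S}$, $\mathcal{A}$ and $\mathcal{Z}$ be finite sets of states, actions and observations. Entry $(s', s)$ of the matrix $P_{a,z}$ is the probability of reaching $s'$ and observing $z$ after action $a$ in state $s$. Hence $P_{a,z} \geq 0$ and $\sum_z \mathbf{1}P_{a,z} = \mathbf{1}$. The posterior $x^{a,z} \in \Delta$ of a belief $x$ satisfies

$$P_{a,z}\,x = \|P_{a,z}x\|_1\; x^{a,z}. \tag{1}$$

If $P_{a,z}x = 0$, we let $x^{a,z}$ be any belief, and (1) still holds.

Given a reward $\rho : \Delta \times \mathcal{A} \to \mathbb{R}$ and a discount factor $\gamma \in [0,1)$, Bellman's optimality operator is

$$\mathcal{H}V(x) = \max_a \Big[\rho(x,a) + \gamma \sum_z \|P_{a,z}x\|_1\, V(x^{a,z})\Big]. \tag{2}$$

The optimal value functions with $T$ steps to go are $V_0^* = 0$ and $V_{T+1}^* = \mathcal{H}V_T^*$. For bounded $\rho$, the operator $\mathcal{H}$ is a $\gamma$-contraction on bounded functions, so $V_T^*$ converges to its fixed point, the infinite-horizon value function $V^*$.

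### 3.2 Lipschitz-Continuities

A function $f : \Delta \to \mathbb{R}$ is *LC at $b$*, with constant $\boldsymbol{\lambda} \geq 0$, if

$$|f(x) - f(b)| \leq \boldsymbol{\lambda}\,|x - b| \quad \text{for all } x \in \Delta.$$

It is *LC* if this holds at every $b$, for some constant $\boldsymbol{\lambda}_f(b)$. This is the local and vector definition of Fehr et al. [2018]. A function is *uniformly LC* if a single scalar $\lambda$ gives $|f(x) - f(x')| \leq \lambda\|x - x'\|_1$ throughout its domain. The uniform property is strictly stronger, even though $\Delta$ is compact (see Appendix A.3). A reward has either property if each $\rho(\cdot,a)$ does.

## 4 Lipschitz-continuity of $V^*$

Let $\mathcal{G}$ be the set of uniformly LC functions $g : \mathbb{R}^{\mathcal{S}} \to \mathbb{R}$ that are *homogeneous*, meaning that $g(tw) = t\,g(w)$ for all $t \geq 0$. This set contains the linear forms. It is closed under linear combinations, absolute values, finite maxima and composition with linear maps, since each of these operations preserves both defining properties.

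A *bracket* of $f : \Delta \to \mathbb{R}$ at $b$ is a pair $g^-, g^+ \in \mathcal{G}$ such that $g^- \leq f \leq g^+$ on $\Delta$, with both equalities at $b$.

**Lemma 1.** *A function $f$ is LC at $b$ if and only if it has a bracket at $b$.*

**Proof.** If $f$ is LC at $b$ with constant $\boldsymbol{\lambda}$, consider the cones

$$c^\pm(w) = f(b)\,\mathbf{1}w \;\pm\; \boldsymbol{\lambda}\,\big|w - (\mathbf{1}w)\,b\big|. \tag{3}$$

They are linear combinations of linear forms and of absolute values of linear forms, so they belong to $\mathcal{G}$. At $x \in \Delta$ they equal $f(b) \pm \boldsymbol{\lambda}|x - b|$, so they form a bracket.

Conversely, given a bracket, $f(x) - f(b)$ lies between $g^-(x) - g^-(b)$ and $g^+(x) - g^+(b)$. Both are bounded in absolute value by a constant times $\|x - b\|_1 = \mathbf{1}|x-b|$. $\square$

**Proposition 1 ($\mathcal{H}$ maps LC functions to LC functions).** *If $\rho$ and $V$ are LC, then so is $\mathcal{H}V$.*

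**Proof.** Fix $b \in \Delta$. By Lemma 1, choose a bracket $r_a^\pm$ of each $\rho(\cdot,a)$ at $b$, and a bracket $v_{a,z}^\pm$ of $V$ at each $b^{a,z}$. The two functions

$$g^\pm(w) = \max_a \Big[r_a^\pm(w) + \gamma \sum_z v_{a,z}^\pm(P_{a,z}w)\Big] \tag{4}$$

belong to $\mathcal{G}$. For $x \in \Delta$, homogeneity and (1) give

$$v_{a,z}^\pm(P_{a,z}x) = \|P_{a,z}x\|_1\, v_{a,z}^\pm(x^{a,z}).$$

Thus $g^+(x)$ (resp. $g^-(x)$) is the right-hand side of (2) with each value of $\rho$ and $V$ replaced by an upper (resp. lower) bound. All the weights are non-negative, and all the bounds are exact when $x = b$. So $g^\pm$ is a bracket of $\mathcal{H}V$ at $b$, and Lemma 1 concludes. $\square$

**Theorem 1 [Fehr et al., 2018].** *In a $\rho$-POMDP whose reward is LC in the local and vector sense, $V_T^*$ is LC in the same sense for every finite horizon $T$.*

**Proof.** Start from $V_0^* = 0$ and apply Proposition 1 $T$ times. $\square$

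**Explicit Constants** The proof did not need to track constants, but they can be read off (4). Taking the cones (3) as brackets gives exactly Equation (1) of Fehr et al. [2018].

**Corollary 1.** *In Proposition 1, one may take*

$$\boldsymbol{\lambda}_{\mathcal{H}V}(b) = \vec{\max}_a \Big[\boldsymbol{\lambda}_\rho(b,a) + \gamma \sum_z \Big(\boldsymbol{\lambda}_V(b^{a,z}) + \big(|V(b^{a,z})| + \boldsymbol{\lambda}_V(b^{a,z})\,b^{a,z}\big)\mathbf{1}\Big) P_{a,z}\Big].$$

**Asymptotic Behavior** Because $\boldsymbol{\lambda}_V$ appears twice in this formula, iterating it produces a geometric series of ratio $2\gamma$. Fehr et al. therefore left undecided whether $V^*$ is LC when $\gamma \geq \frac12$. The factor 2 is the price of converting a Lipschitz constant into a bracket. Since (4) turns brackets directly into brackets, that price need only be paid for the reward.

**Corollary 2.** *Let $\rho$ be uniformly LC with constant $\lambda_\rho$, and let $R = \max_{b,a}|\rho(b,a)|$. For every $T \geq 1$, $V_T^*$ is uniformly LC with constant*

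$$\lambda_\rho + (2\lambda_\rho + R)\,\frac{\gamma - \gamma^T}{1-\gamma}.$$

*Consequently, for every $\gamma < 1$, $V^*$ is uniformly LC with constant $\lambda_\rho + (2\lambda_\rho + R)\frac{\gamma}{1-\gamma}$.*

The finite-horizon constant never exceeds the value $\big(\lambda_\rho + \frac{\gamma R}{1-\gamma}\big)\sum_{t<T}(2\gamma)^t$ obtained by Fehr et al. [2018, Corollary 1]. Under the local hypothesis alone, however, Theorem 1 does need a finite horizon.

**Proposition 2.** *For every $\gamma \in (0,1)$, there is a $\rho$-POMDP whose reward is LC and whose value function $V^*$ is not.*

## 5 Approximating $V^*$

The lc-HSVI algorithm of Fehr et al. [2018] stores an upper bound of the form

$$U(x) = \min_{\beta \in \mathcal{B}} \big[u_\beta + \boldsymbol{\lambda}_\beta\,|x - \beta|\big],$$

where $\mathcal{B} \subset \Delta$ is finite and $\boldsymbol{\lambda}_\beta \geq 0$. Its update rule is their Theorem 2, for which they give a separate proof. It is also the upper half of (4).

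**Corollary 3 (Updating $U$).** *Let $\rho$ be LC, $U \geq V^*$ and $b \in \Delta$. Let $\beta^{a,z}$ attain the minimum in $U(b^{a,z})$. Then, for all $x \in \Delta$,*

$$V^*(x) \leq \mathcal{H}U(x) \leq \mathcal{H}U(b) + \boldsymbol{\lambda}(b)\,|x - b|,$$

*where*

$$\boldsymbol{\lambda}(b) = \vec{\max}_a \Big[\boldsymbol{\lambda}_\rho(b,a) + \gamma\sum_z \Big(\boldsymbol{\lambda}_{\beta^{a,z}} + \big(|u_{\beta^{a,z}}| + \boldsymbol{\lambda}_{\beta^{a,z}}\,\beta^{a,z}\big)\mathbf{1}\Big)P_{a,z}\Big].$$

## 6 Discussion

Lipschitz continuity in $\rho$-POMDPs holds for the same reason as the PWLC property in POMDPs: on homogeneous functions, a Bellman backup involves only linear maps, sums and a maximum. In the classical case the value function is itself built from linear forms. In the Lipschitz case it is enough that, at each belief, it be touched from both sides by functions built from linear forms.

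The argument also suggests a cause for the very large constants that Fehr et al. observed with lc-HSVI, since that algorithm reduces the result of each backup to cones on $\Delta$. By the proof of Corollary 2, keeping the bounds in homogeneous form avoids exponential growth for uniformly LC rewards. We have not tested whether this leads to a faster solver.

## A Proofs of the Additional Results

### A.1 Proof of Corollary 1 (explicit constants)

Say that $g$ has *slope* $\boldsymbol{\mu} \geq 0$ on a set $D$ if $|g(w) - g(w')| \leq \boldsymbol{\mu}|w - w'|$ for all $w, w' \in D$. If both members of a bracket of $f$ at $b$ have slope $\boldsymbol{\mu}$ on $\Delta$, then $f$ is LC at $b$ with constant $\boldsymbol{\mu}$, as in Lemma 1. We record two rules, writing $\delta = w - w'$.

*Cones.* For $\beta \in \Delta$, $y \in \mathbb{R}$ and $\boldsymbol{\lambda} \geq 0$, let $c(w) = y\,\mathbf{1}w \pm \boldsymbol{\lambda}|w - (\mathbf{1}w)\beta|$. The triangle inequality gives

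$$|c(w) - c(w')| \leq \boldsymbol{\lambda}|\delta| + (|y| + \boldsymbol{\lambda}\beta)\,|\mathbf{1}\delta|.$$

We have $\mathbf{1}\delta = 0$ when $w, w' \in \Delta$, and $|\mathbf{1}\delta| \leq \mathbf{1}|\delta|$ in general. So $c$ has slope

$$\boldsymbol{\lambda} \ \text{ on } \Delta, \qquad \boldsymbol{\lambda} + (|y| + \boldsymbol{\lambda}\beta)\,\mathbf{1} \ \text{ on } \mathbb{R}^{\mathcal{S}}. \tag{5}$$

*Backups.* In (4), suppose that $r_a^+$ has slope $\boldsymbol{\mu}_a$ on $D$ and that $v_{a,z}^+$ has slope $\boldsymbol{\mu}_{a,z}$ on $\mathbb{R}^{\mathcal{S}}$. Since $|P_{a,z}\delta| \leq P_{a,z}|\delta|$ and $|\max_a p_a - \max_a q_a| \leq \max_a|p_a - q_a|$, the function $g^+$ has slope

$$\vec{\max}_a\Big[\boldsymbol{\mu}_a + \gamma\sum_z \boldsymbol{\mu}_{a,z}P_{a,z}\Big] \ \text{ on } D. \tag{6}$$

The same holds with the superscript $-$ in place of $+$.

To obtain Corollary 1, take the cones (3) for all brackets in (4), and substitute (5) into (6) with $D = \Delta$. $\square$

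### A.2 Proof of Corollary 2 (asymptotic behavior)

Let $M = 2\lambda_\rho + R$. Bracket the rewards by the cones (3) with $\boldsymbol{\lambda} = \lambda_\rho\mathbf{1}$. By (5), these have slope $\lambda_\rho\mathbf{1}$ on $\Delta$ and slope $M\mathbf{1}$ on $\mathbb{R}^{\mathcal{S}}$.

We claim that $V_T^*$ has, at every belief, a bracket of slope $m_T\mathbf{1}$ on $\mathbb{R}^{\mathcal{S}}$, where $m_T = M\frac{1-\gamma^T}{1-\gamma}$. For $T = 0$, take $g^\pm = 0$. If the claim holds for $T$, use these brackets as the $v_{a,z}^\pm$ in (4). Since $\sum_z \mathbf{1}P_{a,z} = \mathbf{1}$, rule (6) shows that the resulting bracket of $V_{T+1}^*$ has slope $(M + \gamma m_T)\mathbf{1} = m_{T+1}\mathbf{1}$ on $\mathbb{R}^{\mathcal{S}}$. This proves the claim.

By (6) with $D = \Delta$, the same bracket has slope $(\lambda_\rho + \gamma m_T)\mathbf{1}$ on $\Delta$. This slope does not depend on the belief, so $V_{T+1}^*$ is uniformly LC with constant $\lambda_\rho + \gamma m_T$, which is the stated value at horizon $T+1$. Letting $T \to \infty$ in the Lipschitz inequality gives the result for $V^*$. $\square$

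### A.3 Proof of Proposition 2 (a counterexample at infinite horizon)

Take two states, one action and one observation. State 2 is absorbing, and state 1 moves to it with probability $\frac12$. A belief is described by the probability $p$ of state 1, which is halved at each step. Choose an integer $k \geq 1$ with $2^{k-1}\gamma \geq 1$, and set

$$\rho(p) = p\,\big|\sin(\pi p^{-k})\big| \ \text{ for } p > 0, \qquad \rho(0) = 0.$$

This reward is LC at $0$ because $0 \leq \rho(p) \leq p$. It is LC at each $p > 0$ because it is Lipschitz in a neighborhood of $p$ and bounded on $[0,1]$. Its value function is

$$V^*(p) = \sum_{t \geq 0} (\gamma/2)^t\, p\,\big|\sin(\pi\,2^{kt}p^{-k})\big|,$$

so $V^*(1) = 0$. As $p \uparrow 1$, term $t$ divided by $1 - p$ tends to $k\pi(2^{k-1}\gamma)^t \geq k\pi$. All terms are non-negative, so $V^*(p)/(1-p) \to \infty$, and $V^*$ is not LC at $p = 1$. $\square$

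In view of Corollary 2, this reward is LC without being uniformly LC.

### A.4 Proof of Corollary 3 (updating the upper bound)

In (4), let $r_a^+$ be the upper cone (3) of $\rho(\cdot,a)$ at $b$, and let

$$v_{a,z}^+(w) = u_\beta\,\mathbf{1}w + \boldsymbol{\lambda}_\beta\,|w - (\mathbf{1}w)\beta| \quad \text{with } \beta = \beta^{a,z}.$$

Then $v_{a,z}^+ \geq U$ on $\Delta$, with equality at $b^{a,z}$. As in Proposition 1, it follows that $g^+ \geq \mathcal{H}U$ on $\Delta$, with equality at $b$. By (5) and (6), $g^+$ has slope $\boldsymbol{\lambda}(b)$ on $\Delta$. Since $\mathcal{H}$ is monotone,

$$V^*(x) = \mathcal{H}V^*(x) \leq \mathcal{H}U(x) \leq g^+(x) \leq \mathcal{H}U(b) + \boldsymbol{\lambda}(b)\,|x - b|. \qquad \square$$
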